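# The Memory Required for Online Maximum Likelihood Estimation in Changepoint Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online EM and gradient methods estimate the static parameters of a changepoint model in one pass, with memory that does not grow with the data length $n$. We determine when the maximum likelihood estimate (MLE) itself can be obtained at a comparable cost, without assuming that the model generated the data. The answer depends on the dimension $p$ of the parameter that is redrawn at each changepoint. For $p\le2$ we give a deterministic algorithm, with polylogarithmic memory and cost per observation, that returns the whole log-likelihood surface to within $1/n$. It therefore recovers both the global maximum and the posterior of the static parameters. For $p\ge3$ this is impossible, even for Gaussian means with only the changepoint probability unknown. The optimal memory for that problem is $n^{3/7+o(1)}$ bits when $p=3$ and $n^{1/2+o(1)}$ bits when $p\ge4$.

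## 1 Introduction

A changepoint model describes a sequence $y_1,y_2,\ldots$ as a succession of segments, each governed by its own hidden parameter (Barry and Hartigan, 1992). The laws of the segment lengths and of the hidden parameters depend on a static parameter $\theta$. When $\theta$ is known, the changepoints can be tracked by a filter (Fearnhead and Liu, 2007; Adams and MacKay, 2007). Its cost is controlled by pruning or merging hypotheses; see Yang et al. (2026) for recent work.

In applications $\theta$ must be learned, preferably without storing the data. Particle approximations to its posterior degenerate over time (Kantas et al., 2015), and the exact Bayesian recursion for the changepoint probability has a growing state (Wilson et al., 2010). Caron et al. (2012) therefore proposed a recursive gradient method for the MLE. Yıldırım et al. (2013), building on Cappé (2011), proposed an online EM algorithm and bounded the variance of its particle estimates at a fixed $\theta$. Neither method is guaranteed to maximize the likelihood of the observed sequence, and the latter needed up to 30 passes on DNA data. The closest guarantees that hold for every sequence concern switching among finitely many known regimes. There, Monteleoni and Jaakkola (2003) and de Rooij and van Erven (2009) run about $\sqrt n$ filters on a grid of switching probabilities.

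We ask how much memory *any* one-pass method needs in order to maximize the likelihood. If the segment parameter has dimension at most two, polylogarithmic memory suffices to compute the entire likelihood function. This covers the mean-and-variance model of Yıldırım et al. (2013), with all its hyperparameters unknown, on bounded data without long nearly constant runs. From dimension three onwards polynomial memory is necessary, and we find the exact exponent for Gaussian means. The grid is essentially optimal for $p\ge4$, whereas for $p=3$ the exponent is $3/7$. To our knowledge these are the first memory lower bounds for this problem, and the first worst-case upper bounds below $\sqrt n$ for continuous segment parameters.

Several ideas come from other work. The likelihood is the partition function of an inhomogeneous pinning model, in which the role of the series $\sum l^{-p/2}$ is classical (Giacomin, 2007). Its complex zeros were studied in the homogeneous case by Giacomin and Greenblatt (2021). Polynomial approximation in zero-free regions is treated by Barvinok (2016), analyticity for hidden Markov chains by Han and Marcus (2006), and invariant complex cones by Rugh (2010). Erol et al. (2013) use polynomials in $\theta$ for online inference. Our final counting step is a version of the augmented indexing argument (Miltersen et al., 1998). The main new ingredients are a zero-free sector that holds for arbitrary data and a hierarchical data sequence that attains the resulting exponent.

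Section 2 specifies the model, and Section 3 the computational problem and our algorithm. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2 The changepoint model

Each segment has a label $m\in\{1,\ldots,R\}$, and the first label has a fixed law $\mu$. After each observation, a segment with label $m$ ends with probability $\lambda_{\theta,m}$. The next label is then drawn from $P_\theta(m,\cdot)$. Each segment draws $z\sim\pi_{\theta,m}$ and emits independent observations with density $g_\theta(\cdot|z)$. A segment $y_{s+1:t}$ thus has density
$$w_{\theta,m}(s,t)=\int\prod_{k=s+1}^t g_\theta(y_k|z)\,\pi_{\theta,m}(dz),$$
which we assume can be evaluated. A *changepoint at $t$* is a break between $y_t$ and $y_{t+1}$. We write $\ell_t(\theta)=\log p_\theta(y_{1:t})$.

The parameter lies in a compact box $\Theta\subset\mathbb R^q$. The data are an arbitrary member of a class $\mathcal D$ on which the following conditions hold with one constant $A$.

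**(A1)** There are numbers $\hat w_\theta(s,t)$ such that, for all $s<t<u$, $\theta$ and $m$,
$$\hat w_\theta(s,u)\le\hat w_\theta(s,t)\hat w_\theta(t,u),\qquad w_{\theta,m}(s,t)\le\hat w_\theta(s,t)\le A(t-s)^{p/2}w_{\theta,m}(s,t).$$

**(A2)** The logarithms of $\lambda_{\theta,m}$, $1-\lambda_{\theta,m}$, $P_\theta(m,m')$ and $w_{\theta,m}(s,t)$ extend holomorphically to a fixed complex neighbourhood of $\Theta$. There, the first three have modulus at most $A$ and the last at most $A(t-s)^2$.

Usually $\hat w$ is the segment likelihood maximized over $z\in\mathbb R^p$, and (A1) is Laplace's bound.

**Example 1.** *Let $g$ be Gaussian with mean and variance $z=(z_1,z_2)$, and let $\pi_{\theta,m}=\mathcal N\Gamma^{-1}(\xi_m,\kappa_m,\alpha,\beta)$, as in Fearnhead and Vasileiou (2009) and Yıldırım et al. (2013). Take $\theta=(\xi_{1:R},\kappa_{1:R},\lambda_{1:R},\alpha,\beta,P)$ in a box inside the open parameter space, with the rows of $P$ in log-odds coordinates. Let $\mathcal D$ consist of the sequences in $[0,1]$ in which any $l_0$ consecutive values have empirical variance at least $v_0>0$.*

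*Then (A1) holds with $p=2$. Take $\hat w$ to be a large constant times the maximal likelihood over $z\in[0,1]\times[v_0/2,1]$. For lengths $l\ge l_0$ this set contains the unconstrained maximizer, and the log-likelihood drops by $O(1)$ on a disc of radius $cl^{-1/2}$ around it. Shorter lengths are covered by compactness. The closed form of $w_{\theta,m}$ gives (A2).*

**Example 2.** *Let $R=1$, $\pi=\mathcal N(0,I_p)$ and $g(\cdot|z)=\mathcal N(z,I_p)$. The only unknown is $\lambda\in[\epsilon,1-\epsilon]$, and $\mathcal D$ consists of all sequences in $[-1,1]^p$.*

For Example 2 we divide all densities by $\prod_k\mathcal N(y_k;0,I_p)$. With $S_t=y_1+\cdots+y_t$, put
$$g_{s,t}(z)=e^{z\cdot(S_t-S_s)-(t-s)|z|^2/2},\qquad w(s,t)=\int g_{s,t}\,d\pi=\frac{\exp\{|S_t-S_s|^2/(2(1+t-s))\}}{(1+t-s)^{p/2}}.\tag{1}$$
Condition (A1) holds with $\hat w=\sup_z g_{s,t}(z)$ and $A=(2e)^{p/2}$, and (A2) holds after enlarging $A$.

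Let $h=\log\{\lambda/(1-\lambda)\}$, which ranges over a symmetric interval $I$, and let $v(h)=\log(1+e^h)$. For $\tau\subseteq\{1,\ldots,n-1\}$, let $w(\tau)$ be the product of $w(s,t)$ over consecutive elements of $\tau\cup\{0,n\}$. Define
$$Z(y;h)=\sum_\tau e^{h|\tau|}w(\tau),\qquad F(y;h)=\log Z(y;h).\tag{2}$$
The log-likelihood is $F(y;h)-(n-1)v(h)$. The function $F$ is convex in $h$, has slope in $[0,n]$, and is at least $-\frac p2\log(1+n)$.

## 3 One-pass algorithms for changepoint models

### 3.1 The computational problem

A *one-pass algorithm with memory $M$* retains $M$ bits between observations. Its update may be any function of those bits, the new observation, $t$, $n$ and a random seed. The seed is not charged to the memory.

For Example 2, let $M_p(n)$ be the least memory with which, for every $y_{1:n}\in\mathcal D$, an algorithm outputs $\hat\lambda$ satisfying
$$\ell_n(\hat\lambda)\ge\max_{\epsilon\le\lambda\le1-\epsilon}\ell_n(\lambda)-1\tag{3}$$
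with probability at least $2/3$. The tolerance in (3) is smaller than the one defining a conventional 95% likelihood interval.

### 3.2 Interpolated filtering

Let $p_\theta^L$ be the contribution to $p_\theta$ from segmentations with no segment longer than $L$.

**Algorithm 1. *Interpolated filter***

Take the tensor grid of $(N+1)^q$ Chebyshev points in $\Theta$, and retain the last $L$ observations.

- **Filtering.** At each grid point start from $\alpha_1(d,m)=\mu(m)w_{\theta,m}(0,1)\mathbf 1\{d=1\}$. For $t\ge2$ and $2\le d\le L$, compute
$$\alpha_t(1,m)=w_{\theta,m}(t-1,t)\sum_{d',m'}\alpha_{t-1}(d',m')\lambda_{\theta,m'}P_\theta(m',m),$$
$$\alpha_t(d,m)=\alpha_{t-1}(d-1,m)(1-\lambda_{\theta,m})\frac{w_{\theta,m}(t-d,t)}{w_{\theta,m}(t-d,t-1)}.$$
- **Output.** Let $\hat\ell_t$ be the polynomial, of degree $N$ in each variable, whose grid values are $\log\sum_{d,m}\alpha_t(d,m)=\log p_\theta^L(y_{1:t})$.

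The algorithm stores $O(LN^q)$ numbers. It uses as many operations and evaluations of $w$ per observation.

## 4 Theoretical results

Throughout, $C$ and $c$ denote positive constants that depend on neither $n$ nor the data, and $n$ is sufficiently large.

**Theorem 1.** *Assume (A1) and (A2), and run Algorithm 1 with $L\le n$ and $N=\lceil CL^{4p}\log^3n\rceil$. For a suitable $C$, the following hold for every sequence in $\mathcal D$ and every $t\le n$.*

*(i) For any $p$, $\ \sup_\Theta|\hat\ell_t(\theta)-\log p_\theta^L(y_{1:t})|\le n^{-2}$.*

*(ii) If $p\le2$ and $L=\lceil C\log n\rceil$, then $\ \sup_\Theta|\hat\ell_t(\theta)-\ell_t(\theta)|\le n^{-1}$.*

In case (ii), a maximizer of $\hat\ell_t$ has log-likelihood within $2/n$ of the global maximum. For every prior on $\Theta$, the posterior computed from $\hat\ell_t$ is within $O(1/n)$ of the exact posterior in total variation. The restriction on $p$ cannot be removed by a better algorithm.

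**Theorem 2.** *In Example 2, fix $p$ and any sufficiently small $\epsilon>0$. Then*
$$M_p(n)\le(\log n)^C\quad(p\le2),\qquad M_3(n)=n^{3/7+o(1)},\qquad M_p(n)=n^{1/2+o(1)}\quad(p\ge4).$$
*The upper bounds are attained deterministically. The lower bounds also apply to drawing one sample whose law is within total variation distance $1/4$ of the posterior of $\lambda$ under a uniform prior.*

Thus, for $p\ge3$, a particle method with polylogarithmically many bits per particle needs at least $n^{3/7-o(1)}$ particles to guarantee (3).

Theorem 2 rests on two propositions. The first says that if inserting a changepoint costs at most a factor $\kappa$, then the likelihood has a zero-free sector with angle of order $\kappa^{-1/2}$.

**Proposition 1.** *Let $w(s,u)\ge0$, $0\le s<u\le n$, be arbitrary weights with $w(s,s+1)>0$, and let $\kappa\ge1$. Suppose that each of the nonzero complex numbers $\zeta_1,\ldots,\zeta_{n-1}$ either is positive or satisfies*
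$$|\arg\zeta_t|\le\frac1{3\sqrt\kappa},\qquad w(s,u)\le\kappa|\zeta_t|\,w(s,t)w(t,u)\quad\text{for all }s<t<u.\tag{4}$$
*Then $\sum_\tau w(\tau)\prod_{t\in\tau}\zeta_t\ne0$.*

The second constructs short sequences whose log-likelihood has a sharp corner at a prescribed point. Write $r_+=\max(r,0)$.

**Proposition 2.** *In Example 2 with $p\ge3$, there is $h_0<0$, depending only on $p$, with the following properties. Every string of zeros has $F\le\log4$ for $h\le h_0$. Moreover, fix $\gamma>\max(1,4/p)$. For all large $k$ and all $a\in I$ with $a\le h_0-2$, there is $y\in\mathcal D$ of length $m=\lceil k^\gamma\rceil$ such that*
$$F(y;a+r)\ge kr_+-C\log m\quad(r\in\mathbb R),\qquad F(y;a+r)\le kr_+\log^5m\quad(r\le1).$$

We call this sequence a *switch of strength $k$ at $a$*.

The exponent $3/7$ arises as follows. Cut the data into blocks of length $m$. Blocks that are almost certain to contain a changepoint have $\kappa\asymp m^{3/2}$, so together they require about $m^{3/4}$ interpolation points. Each remaining block requires polylogarithmically many further points. The total $m^{3/4}+n/m$ is smallest at $m=n^{4/7}$. Conversely, a sequence of length $n$ can hold almost $n^{3/7}$ distinguishable switches, and a suitable continuation makes the MLE reveal whether a given one is present.

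## 5 Discussion

For segment parameters of dimension one or two, one pass suffices for both global maximum likelihood and full Bayesian inference on $\theta$. The reason is that $\sum l^{-p/2}$ diverges, so no admissible data can make a very long segment probable. In higher dimensions long segments survive. Different parts of the data can then break up at different values of $\lambda$, and an algorithm must remember those values.

The results have limits. The constants in Theorem 1 can be very large, especially for $p=2$ and small changepoint probabilities, and the power of $\log n$ grows with $q$. The upper bounds for $p\ge3$ concern retained memory and do not bound running time. The lower bounds concern worst-case data, and leave open the convergence of online EM under a correctly specified model. We also do not know how much several passes can help.

## A Appendix

Let $\mathcal I_N$ denote Chebyshev interpolation of degree $N$ on $[-1,1]$, and use supremum norms. If $f$ is holomorphic and bounded by $M$ within distance $\delta\le1$ of this interval, then (Trefethen, 2013, Theorems 8.2 and 15.2)
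$$\|f-\mathcal I_Nf\|\le CM\delta^{-1}e^{-cN\delta},\qquad\|\mathcal I_N\|\le1+\tfrac2\pi\log(N+1).\tag{5}$$
For any function of several variables, interpolating one variable at a time gives
$$\|f-\mathcal I_N^{(1)}\cdots\mathcal I_N^{(q)}f\|\le\sum_j\|\mathcal I_N\|^{j-1}\|f-\mathcal I_N^{(j)}f\|.\tag{6}$$

### A.1 Proof of Theorem 1

*Forgetting.* Encode a labelled segmentation by $(c_k,m_k)_k$, where $m_k$ is the label of $y_k$ and $c_k$ indicates that $y_k$ starts a segment. Call $k$ *marked* if $(c_k,m_k,c_{k+1})=(1,1,1)$.

Changing this triple to $(1,1,1)$ splits a segment into at most three pieces, the middle one of length one. It preserves the length constraint and alters only two transition probabilities. By (A1) and (A2), it multiplies the weight by at least $cL^{-p}$. The triple takes at most $4R$ values. Hence, under the truncated posterior, $k$ is marked with probability at least $cL^{-p}$ given all the other variables.

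Let $D=\lceil CL^{2p}\log n\rceil$ and $t>D$. Expand
$$p^L_\theta(y_{1:t})\,p^L_\theta(y_{t-D+1:t-1})\qquad\text{and}\qquad p^L_\theta(y_{1:t-1})\,p^L_\theta(y_{t-D+1:t})$$
as sums over pairs of segmentations. The triples with even $k\in[t-D+2,t-2]$ are disjoint. In either sum, the pairs with no such $k$ marked in both therefore carry a fraction at most $(1-cL^{-2p})^{D/2-2}\le n^{-5}$ of the weight. On the remaining pairs, exchanging the two segmentations after the first common mark is a weight-preserving bijection between the sums.

Telescoping shows that $\log p^L_\theta(y_{1:t})$ is within $n^{-3}$ of
$$\phi_t(\theta)=\log p^L_\theta(y_{1:\min(t,D)})+\sum_{k=D+1}^t\log\frac{p^L_\theta(y_{k-D+1:k})}{p^L_\theta(y_{k-D+1:k-1})}.$$

*Interpolation.* Each likelihood in $\phi_t$ is a sum of at most $(2R)^D$ terms $\mu(m)e^{\psi(\theta)}$, where $\psi$ is real on $\Theta$, holomorphic and bounded by $CD^2$. By Cauchy's estimate, $|\operatorname{Im}\psi|\le1$ within distance $c/D^2$ of $\Theta$. So $\phi_t$ is holomorphic and bounded by $CnD^2$ there. Part (i) follows from (5) and (6), since $N\ge CD^2\log n$.

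*Truncation.* Choose $\rho\in(0,1]$ below all the values $\lambda_{\theta,m}P_\theta(m,m)/(1-\lambda_{\theta,m})$. Subdivide a given segment of length $l$ in all possible ways, keeping its label. By (A1), the total resulting weight is at least $U(l)$ times the original weight, where
$$U(l)=\sum_{j\ge1}\ \sum_{l_1+\cdots+l_j=l}\ \prod_{i=1}^j\frac{\rho}{A\,l_i^{p/2}}.$$
A specified interval of length $l$ is therefore a segment with posterior probability at most $1/U(l)$.

If $p\le2$, there is $l_*$ with $\sum_{l\le l_*}\rho/(Al^{p/2})\ge2$. Then $U(l)\ge2\min_{1\le i\le l_*}U(l-i)$ for $l>l_*$, so $U(l)\ge c\,2^{l/l_*}$. A union bound gives $1\ge p^L_\theta/p_\theta\ge1-Cn^22^{-L/l_*}$, which proves (ii). □

The rest of the Appendix involves no labels, and $m$ denotes a length.

### A.2 Proof of Proposition 1

Put $X_0=1$, $Z_t=\sum_{s<t}X_sw(s,t)$ and $X_t=\zeta_tZ_t$. The sum in question is $Z_n$. We show by induction on $t$ that $Z_{t+1}\ne0$, and that one closed sector $\Sigma_t$, with vertex $0$ and angle $\pi/2$, contains all the numbers
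$$\sum_{s\le t}a_sX_sw(s,u),\qquad u>t,\quad a_0,\ldots,a_t\in[\tfrac12,1].\tag{7}$$
This is clear for $t=0$. For the inductive step, write (7) as $x+a_te^{i\vartheta}\xi$, where
$$x=\sum_{s<t}a_sX_sw(s,u),\qquad\xi=|\zeta_t|w(t,u)Z_t,\qquad\vartheta=\arg\zeta_t.$$
Both $x$ and $\xi$ lie in $\Sigma_{t-1}$. If $X_t\in\Sigma_{t-1}$, keep the same sector. The sum is then nonzero whenever $\xi\ne0$.

Otherwise $\vartheta\ne0$, so (4) applies. After a reflection and a rotation, assume that $\vartheta>0$ and that $\Sigma_{t-1}$ is the first quadrant. Since $e^{i\vartheta}Z_t$ leaves the quadrant, $\operatorname{Re}\xi\le\tan\vartheta\operatorname{Im}\xi$. By (4), there are $a'_s\in[\frac12,1]$ with
$$2\kappa\xi-x=2\kappa|\zeta_t|w(t,u)\sum_{s<t}a'_sX_sw(s,t)\in\Sigma_{t-1}.$$
Thus $\operatorname{Re}x\le2\kappa\tan\vartheta\operatorname{Im}\xi$. The number $e^{-i\vartheta}x+a_t\xi$ has nonnegative real part, and its imaginary part is at least
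$$(\tfrac12-2\kappa\sin\vartheta\tan\vartheta)\operatorname{Im}\xi\ge\tfrac14\operatorname{Im}\xi.$$
So we may take $\Sigma_t=e^{i\vartheta}\Sigma_{t-1}$, and again the sum is nonzero whenever $\xi\ne0$. In both cases, taking $u=t+1$ and all $a_s=1$ gives $Z_{t+1}\ne0$. □

### A.3 Proof of the upper bounds in Theorem 2

For $p\le2$, use Theorem 1. Rounding the observations to precision $n^{-3}$ changes $F$ by $O(n^{-2})$. The recursions involve no subtraction, so relative rounding errors accumulate linearly. Hence $O(\log n)$ bits per stored number suffice.

#### A.3.1 Preliminary estimates

The estimates here are uniform for $h$ in the enlarged interval $3I$. For $y=y_{1:t}$, let $X_0=1$ and $X_s=e^hZ(y_{1:s};h)$, and define the unnormalized filter
$$\nu_y(h,z)=\sum_{s=0}^tX_sg_{s,t}(z).$$
This is a sum of the form (2) over $\tau\subseteq\{1,\ldots,t\}$ if we set $w(s,t+1)=g_{s,t}(z)$. For $s<k<u\le t+1$, (1) gives
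$$w(s,u)\le\hat w(s,k)w(k,u)\le A(k-s)^{p/2}w(s,k)w(k,u).\tag{8}$$
When $u\le t$, the final bound also holds with $u-k$ in place of $k-s$. Forcing a changepoint at a given site thus changes $Z$ or $\nu$ by a factor at most $n^C$. For a concatenation $yy'$ we obtain
$$|F(yy';h)-F(y;h)-F(y';h)|\le C\log(2+\min(|y|,|y'|)),\tag{9}$$
where $|y|$ is the length and the empty string has $F=0$.

For a block $B=\{a+1,\ldots,b\}$, put $N_B=|\tau\cap B|$ and $R_B(h)=F(y_B;h)-\log\hat w(a,b)$. Note that $R_B$ is nondecreasing and at least $-C\log n$.

**Lemma 1.** *Draw $\tau$ with probability proportional to its term in $\nu_y(h,z)$. If $h,h+r\in3I$, then*
$$\mathbb P(N_B=0)\le n^Ce^{-R_B(h)},\qquad\mathbb E\,e^{rN_B}\le n^Ce^{F(y_B;h+r)-F(y_B;h)}.$$
*The second bound also holds for the sum $Z$. It remains valid if sites outside $B$ use other values of $h$ in $3I$, and if $\tau$ is required to meet specified blocks disjoint from $B$.*

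*Proof.* If $N_B=0$, add changepoints at $a$, at $b$ and at an arbitrary subset of the sites between them. By (8), the resulting terms total at least $n^{-C}e^{R_B(h)}$ times the original term. Each arises from at most two original terms, which proves the first bound.

The expectation is a ratio of two sums. Force changepoints at $a$ and $b$ in both, at a cost of $n^C$. The sums then factorize, and the factors outside $B$ cancel. □

#### A.3.2 Encoding the filter

Appending $y_{t+1}$ maps $\nu$ to $g_{t,t+1}\nu+e^h\int g_{t,t+1}\nu\,d\pi$. This map is linear and positive, so it does not increase $\sup_z|\log\nu-\log\nu'|$. Also, $\int\nu_y\,d\pi=(1+e^h)Z(y;h)$.

Suppose that the prefixes of each length $t\le n$ have $M$-bit codes, and that equal codes imply $|\log\nu_y-\log\nu_{y'}|\le n^{-2}$ on $H\times\mathbb R^p$. Fix a representative prefix for each code. On receiving an observation, append it to the current representative and store the code of the result. The errors add, so this algorithm has memory $M$ and determines $F(y_{1:n};h)$ to within $1/n$ for all $h\in H$.

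**Lemma 2.** *For fixed $h\in I$, the function $\log\nu_y(h,\cdot)$ can be encoded to uniform accuracy $n^{-3}$ in $(\log n)^C$ bits.*

*Proof.* Write $Z=Z(y;h)$ and $q_s=X_sw(s,t)/Z$ for $s<t$, so that $\sum q_s=1$. Let $\bar y_s$ be the mean of $y_{s+1:t}$. Then
$$\nu_y/Z=e^h+\sum_{s<t}q_s\frac{\hat w(s,t)}{w(s,t)}e^{-(t-s)|z-\bar y_s|^2/2}.$$
It suffices to store a rounded value of $\log Z$ and to approximate the sum additively. The terms with $q_s<n^{-p-6}$ total at most $n^{-5}$, and we discard them.

For retained $s<s'$, the inequality $Z\ge X_sw(s,s')e^hw(s',t)$ gives
$$n^{-p-6}\le q_s\le Cn^p\frac{\hat w(s,t)}{\hat w(s,s')\hat w(s',t)}\le Cn^pe^{-(t-s')|\bar y_s-\bar y_{s'}|^2/2}.$$
Group the retained terms according to $2^i\le t-s<2^{i+1}$. The means in group $i$ lie within $C2^{-i/2}\sqrt{\log n}$ of one point $z_i\in n^{-1}\mathbb Z^p$, which we store.

In the variable $x=2^{i/2}(z-z_i)$, the group's sum is below $n^{-5}$ outside a cube of side $C\sqrt{\log n}$. It is entire, and bounded by $Cn^{p/2}$ when all $|\operatorname{Im}x_j|\le1$. By (5) and (6), polylogarithmically many rounded values determine it to within $n^{-5}$. There are $O(\log n)$ groups. □

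Take $H$ to be a grid in $I$ of mesh at most $n^{-1/2}$, including the endpoints. The log-likelihood has second derivative at least $-n/4$, so some grid point is within $1/32$ of its maximum. Hence $M_p(n)\le\sqrt n(\log n)^C$ for every $p$.

#### A.3.3 Dimension three

**Lemma 3.** *Let $p=3$. For every prefix $y$, the interval $I$ can be cut into at most $n^{3/7}(\log n)^C$ cells, each described by $O(\log n)$ bits, with the following property. On each cell and for every $z$, the function $\log\nu_y(\cdot,z)$ is within $n^{-4}$ of a polynomial of degree $C\log n$.*

*Proof.* Put $m=\lceil n^{4/7}\rceil$, and cut $\{1,\ldots,t\}$ into at most $n/m+1$ blocks of length at most $m$. Let $h_B$ be the least $h\in I$ with $R_B(h)\ge C_1\log n$, or $\max I$ if there is none. For large enough $C_1$ and $C_2$, Lemma 1 and Markov's inequality give, for $h\in I$,
$$\mathbb P(N_B=0)\le n^{-7}\ \ (h>h_B),\qquad\mathbb P\Big(N_B>\frac{C_2\log n}{h_B-h}\Big)\le n^{-7}\ \ (h<h_B).\tag{10}$$
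Define
$$\omega(h)=m^{3/4}+\sum_B\frac{\log n}{|h-h_B|+1/n},\qquad\text{so that}\quad\int_I\omega\le Cn^{3/7}\log^2n.$$
On $[h,h+1/\omega(h)]$, the function $\omega$ stays within a factor two of $\omega(h)$. We can therefore cut $I$ into $O(\int\omega)$ cells $Q$ with $|Q|\sup_Q\omega\le1$, using cut points in $n^{-4}\mathbb Z$.

Fix $Q$ and $z$. Call $B$ *split* if $h_B<\min Q$, and *frozen* otherwise. Let $\tilde\nu(h,h')$ be the sum over those $\tau$ that meet every split block, with a factor $e^h$ for each changepoint in a split block and $e^{h'}$ for each one in a frozen block. By (10), $\log\tilde\nu(h,h)$ is within $2n^{-6}$ of $\log\nu_y(h,z)$ on $Q$. We treat its two variables separately.

First fix $h'\in Q$. The constraint amounts to setting $w(s,u)=0$ when a split block lies strictly between $s$ and $u$. If a remaining pair $s<u$ straddles a site of a split block, then $s$ or $u$ lies in that block. By (8) and its variant, the insertion bound in (4) holds at such sites with $\kappa=Cm^{3/2}$. Proposition 1 shows that $\tilde\nu(\cdot,h')$ has no zeros within distance $cm^{-3/4}\ge c|Q|$ of $Q$.

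Next fix $h\in Q$, and put
$$k=1+\sum_{B\text{ frozen}}\min\Big(m,\frac{C_2\log n}{\operatorname{dist}(h_B,Q)}\Big)\le\frac C{|Q|}.$$
By the last part of Lemma 1, the second bound in (10) applies to $\tilde\nu$. For $h'\in Q$, removing the terms with more than $k$ changepoints in frozen blocks therefore changes $\log\tilde\nu$ by at most $2n^{-6}$. What remains is a polynomial in $e^{h'}$ of degree at most $k$ with nonnegative coefficients. It has no zeros for $|\operatorname{Im}h'|\le1/k$.

In both cases we have a function $f$ with no zeros within $c|Q|$ of $Q$, and with $|f(x+\xi)|\le e^{n|\xi|}f(x)$ for real $x$. By the Borel–Carathéodory inequality, $\log f$ differs from a constant by at most $Cn$ within half that distance. So (5) applies in each variable with degree $C\log n$. By (6), $\log\tilde\nu$ is within $n^{-5}$ of a polynomial of that degree in each variable on $Q^2$. Restricting to the diagonal proves the lemma. □

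Encode a prefix by its cells and, at the $O(\log n)$ Chebyshev points of each cell, by the code of Lemma 2. By Lemma 3 and the norm bound in (5), equal codes imply $|\log\nu_y-\log\nu_{y'}|\le n^{-2}$ on $I\times\mathbb R^3$. Hence $M_3(n)\le n^{3/7}(\log n)^C$. □

### A.4 Proof of Proposition 2

We specify the first two coordinates of the partial sums $S_t$. The other coordinates are zero.

*Step 1: the first coordinate.* Fix $\gamma'$ with $\max(1,4/p)<\gamma'<\gamma$, and an integer $d$ with $\gamma'(25p+d)<\gamma d$. Let $b$ be an odd integer with $b^d\asymp k$, to be chosen in Step 4. Asymptotic notation refers to $b\to\infty$. Put
$$D=\lceil b^{\gamma'}\rceil,\qquad G=D^p,\qquad L_i=D^{25p+i},\qquad H_i=(2L_i\log G)^{1/2}.$$
The *nodes* are the integers $x=\sum_{i=0}^{d-1}x_iL_i$ with digits $0\le x_i<b$. They are at least $L_0$ apart and lie in $[0,m-L_0]$.

Set $\sigma(x)=\sum_iH_i(x_i\bmod2)$ at the nodes. Interpolate linearly between nodes, and let $\sigma=0$ after the last one. The first coordinate of $S_t$ is $\sigma(t)$. Write
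$$E(s,t)=\frac{(\sigma(t)-\sigma(s))^2}{2(1+t-s)},\qquad\bar w(s,t)=(1+t-s)^{-p/2}e^{E(s,t)}.$$

Suppose that the highest digit in which nodes $x'<x$ differ is digit $i$, and that it differs by $j$. Their distance is $jL_i(1+O(b/D))$, and $|\sigma(x)-\sigma(x')|=H_i\{(j\bmod2)+O(D^{-1/2})\}$. Therefore
$$\bar w(x',x)=(1+o(1))W(x',x),\qquad W(x',x):=(jL_i)^{-p/2}G^{(j\bmod2)/j}.\tag{11}$$

The slope of $\sigma$ is at most $\varrho=2H_0/L_0$ in modulus, so $E$ is $2\varrho^2$-Lipschitz in each argument. Moreover, $|\sigma(t)-\sigma(s)|^2\le4(t-s)\log G$ between nodes and within each linear piece. Splitting a general interval into three parts gives $0\le E\le6\log G$.

For $s<u<t$ and $l=\min(u-s,t-u)$, it follows that
$$\frac{\bar w(s,u)\bar w(u,t)}{\bar w(s,t)}\le2^{p/2}l^{-p/2}\min(e^{4\varrho^2l},G^{12}).$$
Sum separately over $l\le\varrho^{-2}$ and $l>\varrho^{-2}$. Since $p\ge3$ and $G^{12}\varrho\to0$, we obtain
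$$\sum_{s<u<t}\bar w(s,u)\bar w(u,t)\le C_p\bar w(s,t),\tag{12}$$
where $C_p\ge1$ depends only on $p$. Put $h_0=-\log(4C_p)$. Inequality (12) also holds for $\sigma=0$, and summing over the number of changepoints then proves the claim about strings of zeros.

*Step 2: the second coordinate.* Let $T=\lceil\log^2m\rceil$. The *zone* of a node $x\ne0$ is $V_x=\{t:|t-x|\le2T^2\}$, and $V_0=\{0\}$. The second coordinate of $S_t$ is
$$\sum_{x\ne0}\alpha_x(T-|t-x|)_+,\qquad\alpha_x\in[0,1].$$
The data then lie in $[-1,1]^p$. Unless $s$ and $t$ lie in the same zone and that zone has $\alpha_x>0$, this coordinate adds at most $1/2$ to the exponent in (1). In that case $\bar w\le w\le2\bar w$.

For $s,t$ not in the same zone, let $K(s,t)$ be the total weight of the segmentations of $y_{s+1:t}$ with no interior changepoint in a zone. For $h\le h_0$, (12) gives
$$\bar w\le K\le2\bar w\sum_{j\ge0}(2e^hC_p)^j\le4\bar w.\tag{13}$$
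The same bound holds if changepoints are also allowed in zones with $\alpha_x=0$.

*Step 3: choosing the amplitudes.* Work at $h=a$, with $X_t$ as in Section A.3.1. We choose the $\alpha_x$ from left to right so that
$$\sum_{t\in V_x}X_t=1\quad\text{for every node }x.\tag{14}$$
Suppose this holds for all earlier nodes. If $\alpha_x=0$, decompose at the last changepoint in an earlier zone, counting $0$ as a changepoint. By (13), the sum in (14) is at most $CT^2G^6\sum_{j\ge1}(jL_0)^{-p/2}<1$. If $\alpha_x=1$, the path $0,x-T,x$ alone contributes at least $e^{2a}(1+m)^{-p}e^{T/4}>1$. Continuity gives the required $\alpha_x$, and later amplitudes do not affect (14) at $x$.

The same decomposition at time $m$ gives $F(y;a)\le0$.

*Step 4: counting changepoints.* At the last node, (14) defines a probability law on sequences of changepoints that start at $0$ and end in the last zone. Complete such a sequence with a single segment. By Jensen's inequality,
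$$F(y;a+r)\ge r\,\mathbb E|\tau|-\tfrac p2\log(1+m).$$
For the lower bound in the proposition, it therefore suffices to show that $\mathbb E|\tau|\ge k$.

Read the sequence backwards and record the nodes whose zones it visits. Given that it leaves $V_x$ from $t$, its next changepoint in a zone is $s$ with probability proportional to $X_sK(s,t)$. Estimate (11) persists when the nodes are replaced by points of their zones. By (13) and (14), whatever the history, the next node is $x'<x$ with probability within a factor $5$ of
$$W(x',x)\Big/\sum_{x''<x}W(x'',x).\tag{15}$$

An *$i$-cluster* is a set of $b^i$ nodes sharing the digits $x_i,\ldots,x_{d-1}$. Call a node *$i$-high* if $x_0,\ldots,x_{i-1}\ge b/2$. We claim that, after any history ending at an $i$-high node, the expected number of nodes visited in its $i$-cluster from then on is at least $\eta_ib^i$, where $\eta_i>0$ does not depend on $b$. This holds with $\eta_0=1$.

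Start at an $(i+1)$-high node, and let $\mathcal C_0,\ldots,\mathcal C_{b-1}$ be the $i$-clusters in its $(i+1)$-cluster. Call a move *bad* if it goes from some $\mathcal C_j$, $j\ge1$, to a node before $\mathcal C_{j-1}$. Since $G^{-2/3}\le D^{-p/2}$, the bad moves from any one node have total $W$-weight at most
$$Cb^iG^{1/3}L_i^{-p/2}+C\sum_{i'>i}b^{i'}GL_{i'}^{-p/2}\le Cb^{i+1}GL_{i+1}^{-p/2}.$$
The lowest nonzero digit of such a node has some index $l\le i$, and the denominator in (15) is then at least $b^lGL_l^{-p/2}$. The cluster contains at most $b^{i+1-l}$ nodes with this value of $l$. The probability of any bad move is thus at most
$$C\sum_{l\le i}(b^2D^{-p/2})^{i+1-l},$$
which tends to zero because $\gamma'>4/p$.

So each of the at least $b/2$ earlier clusters $\mathcal C_j$ is entered from $\mathcal C_{j+1}$ with probability at least $1/2$. On such a move $W$ is constant over $\mathcal C_j$. The entry node is therefore $i$-high with conditional probability at least $3^{-i}/25$. This proves the claim with $\eta_{i+1}=3^{-i}\eta_i/100$.

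The last node is $d$-high. Taking $b$ to be the least odd integer with $\eta_db^d\ge k+1$ gives $\mathbb E|\tau|\ge k$.

*Step 5: the upper bound.* At $h=h_0$, cut the data at both ends of every zone and apply (9). A zone contributes $O(T^2)$ to $F$. A gap between zones contributes at most $\log(4G^6)$, by (13). Thus $F(y;h_0)\le Ck\log^4m$.

Since $F\ge-C\log m$, convexity bounds the slope of $F$ by $Ck\log^4m$ for $h\le h_0-1$. Together with $F(y;a)\le0$ and monotonicity, this completes the proof. □

### A.5 Proof of the lower bounds in Theorem 2

Let $p\ge3$. We first construct data that steer the MLE to a prescribed location.

**Lemma 4.** *Let $\epsilon$ be small enough, depending only on $p$. For every $J$ there are points $a_1<\cdots<a_J\le h_0-2$ in $I$, at least $1/(2J)$ apart, with the following property. If $a=a_j$, $0\le n-n'\le n/\log n$ and $|u|\le n/\log n$, then some $y\in\mathcal D$ of length $n'$ satisfies*
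$$F(y;a+r)-(n-1)v(a+r)=\mathrm{const}-ur-Q_u(r)+O(\log n)$$
*for $a+r\in I$. Here $Q_u(r)$ is continuous in $(u,r)$ and $cnr^2\le Q_u(r)\le Cnr^2$. The bounds are uniform in $J$ and $j$.*

*Proof.* Consider the periodic sequence in which $T$ copies of the first unit vector alternate with $T$ copies of its negative. Let $F_j$ be the value of $F$ on $j$ periods. Applying (9) to $jk$ periods in two ways gives
$$|F_j/j-F_k/k|\le C\{\log(2j)/j+\log(2k)/k\}.$$
Hence the first $t\le n$ terms have $F=tf_1(h)+O(\log n)$ for a convex function $f_1$. The zero sequence similarly gives a function $f_0\ge0$, which vanishes for $h\le h_0$. Put
$$\Psi_\varphi=\varphi(f_1-\tfrac12)+(1-\varphi)f_0-v.$$
For $\varphi\in[\frac14,\frac12]$ we have three bounds.

- Since $w(s,t)\le\frac12\exp(\sum_{s<k\le t}|y_k|^2/2)$, both $f_1-\frac12$ and $f_0$ are at most $\log(1+e^h/2)$. Thus $\Psi_\varphi\le-\lambda/2$.
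- Cutting at the sign changes gives $\Psi_\varphi(-\log T)\ge-(p+2)(\log T)/T$ for large $T$.
- On the periodic sequence $w\le e^{T/2}$, so $f_1(h)\le e^{h+T/2}$. Thus $\Psi_\varphi(\min I)\le-1/16$ if $\epsilon$ is small in terms of $T$.

Fix $T$ large, then $\epsilon$ small, then $\eta>0$ small with $2\eta\max_Iv\le1/4$. By the three bounds, any maximizer $a=a_\varphi$ of $\Psi_\varphi+\eta v^2$ on $I$ lies in $(\min I,h_0-2)$. A convex function touched from above by a smooth one is differentiable at the point of contact, so
$$\varphi f_1'(a)=v'(a)(1-2\eta v(a))\ge c.\tag{16}$$

For $\varphi<\varphi'$, comparing the two maxima gives $f_1(a_{\varphi'})\ge f_1(a_\varphi)$, and hence $a_{\varphi'}\ge a_\varphi$. By (16) and convexity,
$$\varphi'/\varphi\le v'(a_{\varphi'})/v'(a_\varphi)\le e^{a_{\varphi'}-a_\varphi}.$$
The values $\varphi_j=\frac14+\frac j{4J}$ therefore give points with the required spacing.

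Put $\varphi^*=\varphi/(1-2\eta v(a))\in[\frac14,\frac23]$. Expand $v^2$ about $v(a)$ in the inequality defining $a$, divide by $1-2\eta v(a)$, and use $f_0\ge0$. This gives
$$\Psi_{\varphi^*}(a+r)-\Psi_{\varphi^*}(a)\le-\eta\{v(a+r)-v(a)\}^2\le-cr^2.$$
By convexity and (16), the left side is at least $-Cr^2$. The same inequality shows that $f_0(a+r)$ and $f_1(a+r)-f_1(a)-rf_1'(a)$ both lie in $[0,Cr^2]$.

Finally put $t=\varphi^*n-u/f_1'(a)$. Take $\lfloor t\rfloor$ terms of the periodic sequence, followed by zeros. Up to $O(\log n)$, the expression in the lemma is
$$tf_1+(n'-t)f_0-nv=\mathrm{const}+n\Psi_{\varphi^*}(a+r)-ur+o(n)r^2.$$
The left side is continuous in $(u,r)$, and this identity defines $Q_u$. □

*Step 1: encoding a bit string.* Fix $\beta$ with $2/5<\beta<1/(1+\max(1,4/p))$. Choose $\gamma>\max(1,4/p)$ and $\delta>0$ such that
$$\beta+(\beta+\delta)\gamma<1-2\delta,\qquad(1-\beta)\gamma<1.$$
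Put
$$J=\lfloor n^\beta\rfloor,\quad k=Jn^\delta,\quad m=\lceil k^\gamma\rceil,\quad\Delta=n^{-\delta/2}/J,\quad k'=n\Delta,\quad m'=\lceil(k')^\gamma\rceil.$$
Then $Jm+m'\le n^{1-c}$, $\ m=o(k')$ and $n\Delta^2\ge k\Delta=n^{\delta/2}$.

Given $\xi\in\{0,1\}^J$, form a prefix of $J$ blocks of length $m$. Block $j$ is a switch of strength $k$ at $a_j$ if $\xi_j=1$, and a string of zeros otherwise. Let $F_\xi$ be the function $F$ of this prefix.

Call $j$ *regular* if
$$F_\xi'(a_j+r)-F_\xi'(a_j-r)\le130Jmr\qquad\text{for all }r\ge1/J.$$
At most $J/10$ indices are irregular. To see this, choose a violating interval for each irregular index, and select a disjoint subfamily whose threefold enlargements cover them all. The selected radii sum to at most $1/130$, because $0\le F_\xi'\le Jm$. The enlargement of an interval of radius $r\ge1/J$ contains at most $13Jr$ of the points $a_j$.

Fix a regular $j$ and put $a=a_j$. Let $F_<$, $F_=$ and $F_>$ correspond to the blocks before $j$, to block $j$, and to the blocks after $j$. They are convex and, by (9), sum to $F_\xi+O(\log n)$. Their symmetric second differences are therefore at most that of $F_\xi$ plus $O(\log n)$. So each of them satisfies
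$$0\le F_*(a+r)-F_*(a)-rF_*'(a)\le C(Jmr^2+m|r|+\log n),\qquad a+r\in I.\tag{17}$$

Every block $i>j$ has $|F|\le C\log n$ for $h\le a_i$. Since $F_>'$ is an expected number of changepoints, Lemma 1 and Jensen's inequality give
$$0\le F_>'(h)\le\sum_{i>j}\frac{C\log n}{a_i-h}\le CJ\log^2n\le m,\qquad|h-a|\le\frac1{4J}.\tag{18}$$
Also $0\le F_='\le m$.

*Step 2: a continuation that reveals $\xi_j$.* Put $\bar k=k'\log^5n$ and let $0\le u\le2\bar k$. Append a switch of strength $k'$ at $a$, and denote its function $F$ by $\Gamma$. By Proposition 2, together with $\Gamma'\le m'$ for $r>1$,
$$k'r_+-C\log n\le\Gamma(a+r)\le\bar kr_++m'r^2.$$
Complete the sequence to length $n$ by Lemma 4, with parameter $u'=u+F_<'(a)$. Define
$$\Phi_u(r)=F_<(a+r)-F_<(a)-rF_<'(a)+\Gamma(a+r)-ur-Q_{u'}(r).$$
Both $\Phi_u$ and the continuation depend on $\xi$ only through $\xi_1,\ldots,\xi_{j-1}$. After subtracting a constant, the log-likelihood of the whole sequence at $h=a+r$ is
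$$\ell(r)=\Phi_u(r)+(F_=+F_>)(a+r)-(F_=+F_>)(a)+O(\log n).\tag{19}$$
By (17) and (18), both $\Phi_u$ and $\ell$ lie between
$$k'r_+-ur-Cm|r|-Cnr^2-C\log n\quad\text{and}\quad\bar kr_+-ur+Cm|r|-cnr^2+C\log n.\tag{20}$$

Evaluate the lower bound at a small multiple of $\Delta$, positive if $u\le k'/2$ and negative otherwise. This shows that both functions have maximum at least $c_1n\Delta^2$, for a constant $c_1>0$. By the upper bound, either function can reach $c_1n\Delta^2/2$ only in the set
$$\mathcal W=\{r:\ \Delta/\log^6n\le|r|\le\Delta\log^6n\}.$$

By (20), the continuous function $u\mapsto\max_{r\le0}\Phi_u-\max_{r\ge0}\Phi_u$ is negative at $u=0$ and exceeds $\log^2n$ at $u=2\bar k$. Choose the least $u$ at which it equals $\log^2n$. Both one-sided maxima of $\Phi_u$ are then attained in $\mathcal W$. Every point at which $\ell$ is within $3\log n$ of its maximum also lies in $\mathcal W$; call such points *acceptable*.

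On $\mathcal W$, the function $F_>$ varies by $o(1)$, by (18). There are two cases.

- If $\xi_j=0$, then $F_==O(\log n)$ on $\mathcal W$. By (19), the negative side is higher by $\log^2n-O(\log n)$, so every acceptable point has $r<0$.
- If $\xi_j=1$, then $F_=\le0$ for $r<0$, whereas $F_=\ge k\Delta/\log^6n-C\log n\ge n^{\delta/4}$ on the positive part of $\mathcal W$. So every acceptable point has $r>0$.

*Step 3: counting.* Consider an algorithm with memory $M$ that outputs an acceptable point with probability at least $2/3$. This includes every algorithm satisfying (3). It also includes the posterior samplers in the theorem: $\ell$ is $n$-Lipschitz, so unacceptable points have posterior mass $O(n^{-2})$.

Run $s=\lceil C\log n\rceil$ independent copies on the prefix. Give a decoder their memory states, the set of irregular indices, and the bits at those indices. The decoder recovers the regular bits in order. For each one it feeds the continuation of Step 2 to the saved states and takes a majority vote on the sign of $r$.

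The correct continuations are determined by $\xi$, and there are at most $J$ of them. By Hoeffding's inequality and a union bound, all the votes are correct with probability at least $1/2$. Hence some fixed choice of seeds decodes at least half of the strings $\xi$.

The information about irregular indices takes at most $\sum_{i\le J/10}\binom Ji2^i\le2^{0.6J}$ values. Therefore $2^{sM+0.6J}\ge2^{J-1}$, and
$$M\ge cn^\beta/\log n.$$
Since $\beta$ may be arbitrarily close to $3/7$ when $p=3$, and to $1/2$ when $p\ge4$, Theorem 2 follows. □
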